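# Stepsize Control with Paired Iterates and Global Linear Convergence for Bi-Lipschitz Gradient Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a function on a real Hilbert space whose gradient satisfies $\mu\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$. We show that its critical point, of whatever index, can be computed from any starting point to relative gradient accuracy $\epsilon$ in $O((L/\mu)^2\log(1/\epsilon))$ gradient evaluations. Convexity, monotonicity and continuity of the Hessian are not required. The method moves two iterates at once, and a stepsize control based on function values removes the need to know $L$ or $\mu$. Extensions cover Hölder gradients of exponent above $1/2$, nonsingularity on a level set only, and strongly regular constrained min-max problems. We also prove that deterministic methods using only Gauss-Newton directions admit no bound in terms of $L/\mu$ and $\epsilon$. For $L/\mu\ge8$, $\epsilon\le\mu/L$ and large dimension, every deterministic method needs $\Omega((L/\mu)\log(1/\epsilon))$ evaluations, even with derivatives of all orders.

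**Keywords:** nonlinear equations, saddle points, stepsize control, global convergence, evaluation complexity.

## 1 Introduction

Solving $\nabla f(x)=0$ is not always a minimization problem. Transition states in chemistry, equilibria of zero-sum games and critical points of Lagrangians are saddle points, and one cannot expect to reach them by decreasing $f$. The distinction is visible in the nonlinear stepsize control framework of Toint (2013), whose complexity was studied by Grapiglia, Yuan and Yuan (2015). That framework contains two kinds of methods. Those which decrease $f$ need only bounded second derivatives, but are designed to find minimizers. Those which decrease a residual, here $\|\nabla f\|$, can find critical points of any index, but their analysis uses one more derivative.

This extra derivative appears in the complexity bounds. Suppose that the eigenvalues of $\nabla^2f$ have moduli in $[\mu,L]$, and let $\kappa=L/\mu$. If the Hessian has Lipschitz constant $L_H$, regularized and damped Newton methods need $O(L_H\|\nabla f(x_0)\|/\mu^2)$ iterations to reach their region of fast convergence (Nesterov, 2007, Polyak and Tremba, 2017). Lower bounds for Gauss-Newton methods on general systems are given by Yudin and Gasnikov (2026). Steepest descent on $\|\nabla f\|^2$ converges linearly, at a rate which again involves $L_H$ (Abernethy, Lai and Wibisono, 2021). Li and Fukushima (1999) used the symmetry of the Hessian to approximate this descent direction by a difference of gradients, and proved asymptotic convergence.

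Bounds free of $L_H$ are known when more structure is present. Examples are quadratic functions (Paige and Saunders, 1975), convex-concave functions with a given splitting of the variables (Azizian, Mitliagkas, Lacoste-Julien and Gidel, 2020), and min-max problems with a dominant interaction term (Grimmer, Lu, Worah and Mirrokni, 2023).

We show here that neither the extra derivative nor the extra structure is necessary. Started with $y_0=x_0$ and $\delta=1/(8L)$, the iteration

$$x_{k+1}=\tfrac12(x_k+y_k)+\delta\nabla f(y_k),\qquad y_{k+1}=\tfrac12(x_k+y_k)-\delta\nabla f(x_k)\tag{1.1}$$

satisfies

$$\|\nabla f(x_k)\|^2\le12\Big(1-\frac1{384\,\kappa^2}\Big)^k\|\nabla f(x_0)\|^2$$

for every $f$ whose gradient is bi-Lipschitz with constants $\mu$ and $L$. To our knowledge, no dimension-free bound depending only on $\kappa$ and the accuracy was known for this class. The gradient structure is essential: the shift on $\ell^2$ is bi-Lipschitz with $\kappa=1$, and is not even onto.

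The idea is to connect the two kinds of methods in Toint's framework. Take a trust region whose radius is proportional to $\|\nabla f\|$, as in Fan and Yuan (2001). The variation of $f$ across this region is comparable to the squared residual. Viewed as a function of two independent points, however, this variation is as smooth as $f$ itself, and can be decreased by a first-order method.

Several ingredients have precedents. Pairs of nearby points are used in the dimer method of Henkelman and Jónsson (1999). There they are aligned with the direction of lowest curvature, and such methods may cycle (Levitt and Ortner, 2017). Our pairs are aligned with the gradient. Our descent lemma follows the pattern of analyses of gradient descent-ascent for problems which are strongly concave in one block of variables (Lin, Jin and Jordan, 2020).

Section 2 describes the algorithm and its stepsize control, and Section 3 establishes its convergence and complexity. Section 4 derives some consequences, Section 5 gives lower bounds, and Section 6 discusses what remains open.

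## 2 Stepsize control with paired iterates

We consider the equation

$$\nabla f(x)=0,\tag{2.1}$$

where $f$ is a continuously differentiable function on a real Hilbert space $\mathcal H$, for instance $\mathbb R^n$. It need not be bounded above or below. We use the following assumptions.

**A.1** There exist $L>0$ and $\ell\ge0$ such that, for all $x$ and $y$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\max[\|x-y\|,\ell].\tag{2.2}$$

**A.2** There exists $\mu\in(0,L]$ such that, for all $x$ and $y$,

$$\|\nabla f(x)-\nabla f(y)\|\ge\mu\|x-y\|.\tag{2.3}$$

The main case is $\ell=0$. Positive values of $\ell$ will serve for Hölder gradients. Integrating (2.2) along a segment gives

$$|f(x+s)-f(x)-\langle\nabla f(x),s\rangle|\le\tfrac12L(\|s\|^2+\ell^2).\tag{2.4}$$

For smooth functions, A.2 expresses uniform nonsingularity of the Hessian. This follows from a classical form of Hadamard's theorem, proved by lifting segments (see Ortega and Rheinboldt, 1970, Section 5.3).

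**Hadamard's theorem.** *Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$, let $0<R\le\infty$, and let $U$ be a connected component of $\{x:\|F(x)\|<R\}$. If the singular values of $F'$ are at least $\mu>0$ on $U$, then $F$ maps $U$ diffeomorphically onto the open ball of radius $R$, and $\|F(x)-F(y)\|\ge\mu\|x-y\|$ on $U$.*

A *state* of our algorithm is a triple $(x,y,\delta)$ with $x,y\in\mathcal H$ and $\delta>0$. With it we associate the vectors

$$g=\frac{\nabla f(x)+\nabla f(y)}2,\qquad w=\frac{\nabla f(x)-\nabla f(y)}2,\qquad p=\frac{x-y}{2\delta},\qquad r=g-p.$$

Thus $r$ measures how far the pair is from being aligned with its mean gradient. We also use three scalars.

- The *merit function* is
$$V=\frac{f(x)-f(y)}\delta-\|p\|^2+3\|r\|^2.$$
- The *required decrease* is
$$D=\|w\|^2+\|r\|^2.$$
- The *criticality measure* is
$$E=\|g\|^2+\|w\|^2+2\|r\|^2=\tfrac12\|\nabla f(x)\|^2+\tfrac12\|\nabla f(y)\|^2+2\|r\|^2.\tag{2.5}$$

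We call a state *admissible* if

$$\tfrac12E\le V\le\tfrac32E.\tag{2.6}$$

Every state with $x=y$ is admissible, because then $V=E=3\|\nabla f(x)\|^2$. Subscripts and superscripts on these quantities indicate the state at which they are computed.

> **Algorithm 2.1: Paired Stepsize Control**
>
> **Step 0: Initialization.** A point $x_0$, a stepsize $\delta_0>0$ and a tolerance $\epsilon\ge0$ are given. Set $y_0=x_0$ and $k=0$. The algorithm stops as soon as it evaluates a gradient of norm at most $\epsilon$.
>
> **Step 1: Step computation.** Form the trial state $(x_k^+,y_k^+,\delta_k)$, where
> $$x_k^+=\tfrac12(x_k+y_k)+\delta_k\nabla f(y_k),\qquad y_k^+=\tfrac12(x_k+y_k)-\delta_k\nabla f(x_k).\tag{2.7}$$
>
> **Step 2: Step acceptance.** The iteration is *successful* if the trial state is admissible and $V_k^+\le V_k-D_k$.
>
> **Step 3: Update.** If the iteration is successful, the trial state becomes state $k+1$. Otherwise set $\delta_{k+1}=\delta_k/2$, and let $x_{k+1}=y_{k+1}$ be a point of smallest gradient norm found so far. Increase $k$ by one and return to Step 1.

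An iteration costs two evaluations of $f$ and two of $\nabla f$. In the variables $z=(x+y)/2$ and $d=(x-y)/2$, the step (2.7) is a descent step in $z$ and an ascent step in $d$ for the function $f(z+d)-f(z-d)-\|d\|^2/\delta$.

## 3 Global convergence and complexity

We first show that all states are admissible when the stepsize is small and $\ell=0$, and that a small $\ell$ does not affect this.

**Lemma 3.1** *Suppose that A.1 holds. A state with $\delta\le1/(8L)$ and $(\ell/\delta)^2\le E$ is admissible.*

**Proof.** Put $a=L\delta\le1/8$, $\lambda=\ell/\delta$ and

$$\tau=\frac{f(x)-f(y)-\langle g,x-y\rangle}{\delta}.$$

Since $2\langle g,p\rangle-\|p\|^2=\|g\|^2-\|r\|^2$, we have

$$V=\|g\|^2+2\|r\|^2+\tau=E-\|w\|^2+\tau.$$

Applying (2.4) from $x$ to $y$ and from $y$ to $x$, and averaging, we obtain

$$|\tau|\le\frac L{2\delta}(\|x-y\|^2+\ell^2)=2a\big(\|p\|^2+\tfrac14\lambda^2\big).$$

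Moreover, (2.2) gives $\|w\|^2\le a^2(\|p\|^2+\frac14\lambda^2)$. By the Cauchy-Schwarz inequality,

$$\|p\|^2\le(\|g\|+\|r\|)^2\le\tfrac32(\|g\|^2+2\|r\|^2)\le\tfrac32E.$$

Hence $|V-E|\le(2a+a^2)\frac74E\le\frac{119}{256}E\le\frac12E$. □

The next lemma is the place where the gradient structure replaces smoothness of the Hessian.

**Lemma 3.2** *Suppose that A.1 holds. If $\delta\le1/(8L)$ and $(\ell/\delta)^2\le D$, then the step (2.7) satisfies $V^+\le V-D$.*

**Proof.** Let $a$ and $\lambda$ be as above. As $\nabla f(x)=g+w$ and $\nabla f(y)=g-w$, the step can be written as

$$x^+-x=\delta(r-w),\qquad y^+-y=-\delta(r+w),\qquad p^+=g.$$

In particular,

$$\|x^+-x\|^2+\|y^+-y\|^2=2\delta^2D.\tag{3.1}$$

We apply (2.4) at $x$ and at $y$. This gives

$$\begin{aligned}\frac{f(x^+)-f(y^+)}\delta-\frac{f(x)-f(y)}\delta&=\langle g+w,r-w\rangle+\langle g-w,r+w\rangle+e\\&=2\langle g,r\rangle-2\|w\|^2+e,\end{aligned}$$

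where $|e|\le a(D+\lambda^2)$. Next,

$$\|p\|^2-\|p^+\|^2=\|g-r\|^2-\|g\|^2=-2\langle g,r\rangle+\|r\|^2.$$

Finally $r^+=g^+-g$, so that (2.2) and (3.1) yield

$$\|r^+\|^2\le\tfrac12\|\nabla f(x^+)-\nabla f(x)\|^2+\tfrac12\|\nabla f(y^+)-\nabla f(y)\|^2\le a^2(D+\lambda^2).$$

When these relations are added, the terms in $\langle g,r\rangle$ cancel, and

$$V^+-V=-2D+e+3\|r^+\|^2\le-2D+(a+3a^2)(D+\lambda^2)\le-2D+\tfrac{11}{32}D\le-D.\qquad\square$$

Neither lemma uses A.2. That assumption enters only through the following comparison.

**Lemma 3.3** *If the two points of a state satisfy (2.3), then $D\ge\frac14m^2E$, where $m=\min[1,\mu\delta]$.*

**Proof.** Inequality (2.3) states that $\|w\|\ge\mu\delta\|p\|$. Since $\|g\|^2\le2\|p\|^2+2\|r\|^2$,

$$E\le2\|p\|^2+\|w\|^2+4\|r\|^2\le\Big(\frac2{m^2}+1\Big)\|w\|^2+4\|r\|^2\le\frac{4D}{m^2}.\qquad\square$$

We call a maximal sequence of iterations with the same stepsize a *phase*, and write $G=\|\nabla f(x_0)\|$. All states $(x_k,y_k,\delta_k)$ are admissible by construction. Each phase starts with $V\le3G^2$, and $V$ does not increase within a phase. Thus, for all $k$,

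$$E_k\le2V_k\le6G^2\qquad\text{and}\qquad\max[\|\nabla f(x_k)\|,\|\nabla f(y_k)\|]\le\sqrt{12}\,G.\tag{3.2}$$

We can now state the main result. The condition $L\ge1/(8\delta_0)$ in it can always be met by increasing $L$.

**Theorem 3.4** *Suppose that A.1 holds with $L\ge1/(8\delta_0)$. Let $0<\mu\le L$ and $0<\epsilon<G$, and suppose that*

$$\ell\le\frac{\mu\epsilon}{512L^2}.\tag{3.3}$$

*If Algorithm 2.1 completes $K$ iterations without stopping, and if the pairs $(x_k,y_k)$ with $k<K$ satisfy (2.3), then*

$$K\le N\overset{\rm def}=\Big(2400\,\frac{L^2}{\mu^2}+7\lceil\log_2(16L\delta_0)\rceil\Big)\ln\frac{6G^2}{\epsilon^2}.$$

*In particular, if A.2 holds with this $\mu$, a point with $\|\nabla f(x)\|\le\epsilon$ is found in at most $N+1$ iterations.*

**Proof.** As the algorithm has not stopped, (2.5) shows that $E>\epsilon^2$ at every current and trial state.

Suppose that $1/(16L)<\delta_k\le1/(8L)$. Then (3.3) gives $\ell/\delta_k\le\frac12\mu\delta_k\epsilon$. Using Lemma 3.3, we deduce that

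$$(\ell/\delta_k)^2\le\tfrac14(\mu\delta_k)^2E_k\le D_k\qquad\text{and}\qquad(\ell/\delta_k)^2\le\epsilon^2\le E_k^+.$$

Lemmas 3.1 and 3.2 then show that iteration $k$ is successful. Repeated halving of $\delta_0\ge1/(8L)$ cannot jump over this interval of stepsizes. Hence $\delta_k>1/(16L)$ throughout, and there are at most $P=\lceil\log_2(16L\delta_0)\rceil$ phases.

Consider a phase with stepsize $\delta$, and let $m=\min[1,\mu\delta]$. At each successful iteration, Lemma 3.3 and (2.6) give

$$V_{k+1}\le V_k-\tfrac14m^2E_k\le\big(1-\tfrac16m^2\big)V_k.\tag{3.4}$$

After $j$ successful iterations of the phase, we therefore have

$$\epsilon^2<E\le2V\le6G^2e^{-jm^2/6}.$$

Thus $j<6\Lambda/m^2$, where $\Lambda=\ln(6G^2/\epsilon^2)>1$. The phase contains at most one unsuccessful iteration, so its length is at most $7\Lambda/m^2$.

The stepsizes of the phases form a geometric sequence of ratio $1/2$ which stays above $1/(16L)$. The sum of $1/m^2$ over all phases is consequently at most $P+\frac43(16L/\mu)^2$, and $K\le N$ follows. □

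The first part of the theorem applies to every function with a Lipschitz gradient. Within $N+1$ iterations, the algorithm finds either an approximate critical point or a pair of points violating (2.3).

When $L$ is known, function values are not needed.

**Theorem 3.5** *Suppose that A.1 holds with $\ell=0$, and that A.2 holds. Then (2.1) has a unique solution $x_*$. For $y_0=x_0$ and $0<\delta\le1/(8L)$, iteration (1.1) satisfies*

$$\mu^2\|x_k-x_*\|^2\le\|\nabla f(x_k)\|^2\le12\big(1-\tfrac16\mu^2\delta^2\big)^kG^2.\tag{3.5}$$

**Proof.** By Lemmas 3.1 and 3.2, all iterations pass the tests of Step 2. Hence (3.4) holds for all $k$, with $m=\mu\delta$. The second inequality in (3.5) follows from $V_0=3G^2$ and $\|\nabla f(x_k)\|^2\le2E_k\le4V_k$. By A.2, $\{x_k\}$ is then a Cauchy sequence, and its limit solves (2.1). Uniqueness and the first inequality also follow from A.2. □

In finite dimension, convergence does not even require nonsingularity.

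**Theorem 3.6** *Let $\mathcal H=\mathbb R^n$. Suppose that $\nabla f$ is Lipschitz continuous and injective, and that $\{x:\|\nabla f(x)\|\le4G\}$ is bounded. Then Algorithm 2.1 with $\epsilon=0$ either stops at the unique solution of (2.1) or converges to it.*

**Proof.** Suppose that the algorithm does not stop. Lemmas 3.1 and 3.2 show that the stepsize is eventually constant, so that all later iterations are successful. As $V_k\ge0$, the series $\sum D_k$ converges, and $w_k$ and $r_k$ tend to zero.

The iterates are bounded by (3.2). At any limit point $(x,y)$ we have $w=0$, and hence $x=y$ by injectivity. Then $p=0$ and $\nabla f(x)=g=r=0$. Injectivity shows that there is only one such point. □

Other steps may be inserted in the algorithm. After a successful iteration, the trial state can be replaced by $(\hat x,\hat x,\delta_k)$ for any $\hat x$ with $3\|\nabla f(\hat x)\|^2\le V_k^+$, and the proofs of Theorems 3.4 and 3.6 are unchanged. By (2.5) and (2.6), this test accepts any step which reduces the smaller of the two trial gradient norms by a factor of at least $\sqrt6$. Newton steps are thus accepted once they converge fast.

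## 4 Some consequences

### 4.1 Functions with several critical points

Nonsingularity is only needed on a level set of the gradient norm, and that set determines which critical point is found.

**Corollary 4.1** *Let $f\in C^2(\mathbb R^n)$ have an $L$-Lipschitz gradient, and let $G>0$. Let $U$ be the component of $\{x:\|\nabla f(x)\|<4G\}$ containing $x_0$, and suppose that the eigenvalues of $\nabla^2f$ have modulus at least $\mu>0$ on $U$. Then $U$ contains exactly one critical point $x_*$, and iteration (1.1) with $y_0=x_0$ and $0<\delta\le1/(8L)$ satisfies (3.5).*

**Proof.** Hadamard's theorem provides $x_*$ and shows that (2.3) holds on $U$. It therefore suffices to prove that the iterates stay in $U$.

All iterations are successful by Lemmas 3.1 and 3.2, so $D_k\le V_k\le3G^2$. By (3.1), each step has length at most $\sqrt6\,\delta G$. Along the step, (3.2) shows that the gradient norm is at most $(\sqrt{12}+\sqrt6/8)G<4G$. Each iterate is thus joined to $x_0$ by a path in the level set. □

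### 4.2 Hölder gradients

The same algorithm adapts to gradients which are not Lipschitz continuous.

**Corollary 4.2** *Suppose that (2.3) holds for all $x,y$ with some $\mu>0$, and that*

$$\|\nabla f(x)-\nabla f(y)\|\le M\max[\|x-y\|,\|x-y\|^\nu]\tag{4.1}$$

*for all $x,y$ and some $\nu\in(\frac12,1]$. Then, as $\epsilon\to0$, Algorithm 2.1 stops after*

$$O\big(\epsilon^{-2(1-\nu)/(2\nu-1)}\log(1/\epsilon)\big)$$

*iterations. The constant depends only on $\mu$, $M$, $\nu$, $\delta_0$ and $G$.*

**Proof.** We may assume that $M\ge\max[\mu,1/(8\delta_0)]$. Put

$$\ell=\Big(\frac{\mu\epsilon}{512M^2}\Big)^{1/(2\nu-1)},\qquad L=M\ell^{\nu-1}.\tag{4.2}$$

For small $\epsilon$ we have $\ell\le1$, and then (4.1) implies A.1. Condition (3.3) holds with equality, and Theorem 3.4 applies. □

Because the bound does not involve the dimension, it yields an existence theorem. Nirenberg (1974) asked whether a continuous expanding map of a Hilbert space is onto when its range has an interior point. For the following gradient maps the answer is positive, even without the condition on the range.

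**Corollary 4.3** *Suppose that (2.3) holds on $\mathcal H$ with some $\mu>0$, and that $\nabla f$ is locally Hölder continuous with exponent $\nu\in(\frac12,1]$. Then $\nabla f$ is a bijection of $\mathcal H$.*

**Proof.** By (2.3), $\nabla f$ is injective and its range $C$ is closed. Suppose that $C\ne\mathcal H$. The points which have a nearest point in a nonempty closed subset of a Hilbert space are dense (Edelstein, 1968). Hence some $b\notin C$ has a nearest point $\nabla f(x_0)$ in $C$. Moving $b$ towards this point preserves that property, so $G=\|\nabla f(x_0)-b\|$ can be made arbitrarily small.

Choose $M\ge\mu$ and a ball around $x_0$ on which (4.1) holds. Put $\epsilon=G/2$, and define $\ell$ and $L$ by (4.2). Take $G$ so small that $\ell\le1$ and that the radius of the ball exceeds $6G/\mu$.

We apply Algorithm 2.1 to $f-\langle b,\cdot\rangle$ with $\delta_0=1/(8L)$. By (3.2) and (2.3), all iterates lie within $5G/\mu$ of $x_0$. Since $D_k\le E_k\le6G^2$, (3.1) shows that all trial steps are shorter than $G/\mu$. The proof of Theorem 3.4 thus uses A.1 only inside the ball. The algorithm therefore finds $x$ with $\|\nabla f(x)-b\|\le G/2$, which contradicts the choice of $x_0$. □

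### 4.3 Constrained min-max problems

Let $x=(u,v)\in\mathbb R^n$, and let $h_1$ and $h_2$ be closed proper convex functions, for instance indicators of convex sets. Put $h(x)=h_1(u)+h_2(v)$ and $S=\operatorname{diag}(I,-I)$. The first-order conditions for $\min_u\max_v\,[f(u,v)+h_1(u)-h_2(v)]$ are $0\in T_0(x)$, where

$$T_c(x)=\nabla f(x+c)+S\,\partial h(x)$$

and $c$ represents a translation of the constraints. We assume a global form of the strong regularity of Robinson (1980): for all $c$, $x$ and $x'$,

$$q\in T_c(x),\quad q'\in T_c(x')\quad\Longrightarrow\quad\|q-q'\|\ge\mu\|x-x'\|.\tag{4.3}$$

**Corollary 4.4** *Suppose that $\nabla f$ is $L$-Lipschitz with $L$ known, and that (4.3) holds with $0<\mu\le L$. Then a point $\hat x$ with $\operatorname{dist}(0,T_0(\hat x))\le\epsilon$ can be computed with $O((L/\mu)^2\log(1/\epsilon))$ evaluations of $\nabla f$ and of the proximal map of $h$, as $\epsilon\to0$.*

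**Proof.** We use a signed version of the proximal augmented Lagrangian of Dhingra, Khong and Jovanović (2019). Let $e_i(z_i)=\min_t[h_i(t)+\frac L2\|t-z_i\|^2]$, and define, for $z=(z_1,z_2)$,

$$\Phi(x,z)=f(x)+e_1(z_1)-e_2(z_2)-\tfrac L2\langle S(z-x),z-x\rangle.$$

With $\hat x=\operatorname{prox}_{h/L}(z)$, the partial gradients of $\Phi$ are

$$\alpha=\nabla f(x)+LS(z-x),\qquad\beta=LS(x-\hat x).$$

The proximal map is nonexpansive, so $\nabla\Phi$ is $3L$-Lipschitz. Since $L(z-\hat x)\in\partial h(\hat x)$, we have

$$\alpha+\beta\in T_c(\hat x)\qquad\text{with}\qquad c=x-\hat x=S\beta/L.\tag{4.4}$$

Now take two points, and let $\Delta$ denote the difference of a quantity between them. In the inclusion (4.4) for the second point, replace $c$ by its value at the first. This changes the left-hand side by at most $L\|\Delta c\|=\|\Delta\beta\|$. Hence (4.3) gives $\mu\|\Delta\hat x\|\le\|\Delta\alpha\|+2\|\Delta\beta\|$. From $x=\hat x+S\beta/L$ and $z=x+S(\alpha-\nabla f(x))/L$, we obtain

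$$\mu\|\Delta x\|\le\|\Delta\alpha\|+3\|\Delta\beta\|,\qquad\mu\|\Delta z\|\le3\|\Delta\alpha\|+6\|\Delta\beta\|.$$

Thus $\Phi$ satisfies A.2 with constant $\mu/\sqrt{55}$, and Theorem 3.5 applies to it. Finally, (4.4) gives $\operatorname{dist}(0,T_0(\hat x))\le\|\alpha\|+2\|\beta\|\le3\|\nabla\Phi(x,z)\|$. □

## 5 Lower bounds

We now ask what second derivatives could achieve under A.1 and A.2 alone. The following lemma shows that the Hessian at a point can be changed almost freely within this class.

**Lemma 5.1** *Let $A$ and $B$ be symmetric matrices of the same size and inertia, whose eigenvalues have moduli in $[\mu',L']$, where $\mu'>0$. For all $\rho,\eta>0$, there is a $C^\infty$ function $\varphi$ with the following properties.*

1. *It vanishes for $\|x\|\ge\rho$, and equals $\frac12\langle x,(B-A)x\rangle$ near the origin.*
2. *For all $x$, the eigenvalues of $A+\nabla^2\varphi(x)$ have moduli in $[\mu'-\eta,L'+\eta]$.*

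**Proof.** Interpolate the ordered eigenvalues of $B$ and $A$, and join their eigenvector matrices in $SO(n)$. This gives a smooth path $H(t)$ of symmetric matrices whose eigenvalues have moduli in $[\mu',L']$, with $H(t)=B$ for $t\le0$ and $H(t)=A$ for $t\ge1$. For $\theta>0$, set $\varphi(0)=0$ and

$$\varphi(x)=\tfrac12\langle x,(H(t(x))-A)x\rangle,\qquad t(x)=1+\theta\ln(\|x\|/\rho).$$

The first property is clear. Since $\|\nabla t(x)\|\le\theta/\|x\|$ and $\|\nabla^2t(x)\|\le\theta/\|x\|^2$, we have $A+\nabla^2\varphi(x)=H(t(x))+O(\theta)$, uniformly in $x\neq0$. It remains to take $\theta$ small. □

We use the lemma as follows. Let $f_0$ be a quadratic with Hessian $A$, and attach a matrix $B_j$ as above to each of finitely many distinct points $x_j$. Add to $f_0$ translates of the corresponding functions $\varphi$, with disjoint supports. At $x_j$, the resulting function $f$ has the value and gradient of $f_0$, Hessian $B_j$, and vanishing higher derivatives. If $\eta<\mu'$, Hadamard's theorem shows that $f$ satisfies A.1 and A.2 with $\ell=0$, $L=L'+\eta$ and $\mu=\mu'-\eta$. The choice $B=-A$, when the inertia allows it, shows that our class contains gradients which no fixed nonsingular matrix multiple makes monotone.

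Write $g_j=\nabla f(x_j)$ and $H_j=\nabla^2f(x_j)$, where $x_0,x_1,\dots$ now denote all the points at which a method evaluates $f$ and its derivatives. We say that the method is *of Gauss-Newton type* if $x_k-x_0$ always lies in the span of the vectors $\pi(H_j^2)H_jg_j$, where $j<k$ and $\pi$ is any real function. This covers steepest descent on $\|\nabla f\|^2$ and the damped Newton method. It also covers the Levenberg-Marquardt, Euclidean trust-region and quadratic regularization methods for the least-squares form of (2.1), whatever their stepsize control.

**Theorem 5.2** *For every deterministic method of Gauss-Newton type and every $k$, there is $f\in C^\infty(\mathbb R^2)$ satisfying A.1 and A.2 with $\ell=0$ and $L/\mu=2$, such that $\|g_j\|\ge\|g_0\|>0$ for all $j\le k$.*

**Proof.** We may assume that $x_0=0$. Let $f_0(u,v)=u+\frac12(u^2-v^2)$. At a point $(0,v)$ its gradient is $g=(1,v)$. Let $B(v)$ be the Householder reflection which maps $g$ to $(0,\|g\|)$.

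Run the method with the values and gradients of $f_0$, and with Hessian $B(v)$ at $(0,v)$. Since $B(v)^2=I$, every available direction is parallel to the second axis. By induction all the points lie on that axis, so that $\|g_j\|\ge1=\|g_0\|$. Lemma 5.1 with $\mu'=L'=1$ and $\eta=1/3$ gives a function which produces these data at $x_0,\dots,x_k$. □

Thus no method of Gauss-Newton type has a bound like that of Theorem 3.4. For arbitrary methods, we combine Lemma 5.1 with the resisting oracle of Nemirovsky (1992).

**Theorem 5.3** *Let $\kappa=L/\mu\ge8$ and $k\ge1$. For every deterministic method which uses derivatives of any order, there is $f\in C^\infty(\mathbb R^{2k+2})$ satisfying A.1 and A.2 with $\ell=0$, such that*

$$\|g_j\|\ge\frac2{\sqrt\kappa}\,e^{-8k/\kappa}\,\|g_0\|>0\qquad(0\le j\le k).$$

*In particular, relative accuracy $\epsilon\le1/\kappa$ requires at least $\frac\kappa{16}\ln(1/\epsilon)$ evaluations in the worst case over dimensions.*

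**Proof.** Let $a=L/2$, $b=L/2-2\mu$ and $q=b/a=1-4/\kappa$. Let $T$ be the symmetric tridiagonal matrix of order $2k+2$ with zero diagonal and off-diagonal entries $a,b,a,\dots,b,a$. It is the sum of $a$ times an orthogonal matrix and a matrix of norm $b$. Its eigenvalues therefore have moduli in $[2\mu,L-2\mu]$. Its spectrum is symmetric about zero, so it has the inertia of $B=2\mu\operatorname{diag}(I_{k+1},-I_{k+1})$.

Take $x_0=0$ and $f_0(x)=\frac12\langle x,UTU^Tx\rangle-\langle u_1,x\rangle$, where the orthogonal matrix $U$ has columns $u_i$. We answer each query with the value and gradient of $f_0$, the Hessian $B$ and zero higher derivatives. The columns are chosen during the run, starting from any unit vector $u_1$. Given $x_j$ with $j\ge1$, choose $u_{2j}$ so that $x_j\in\operatorname{span}(u_1,\dots,u_{2j})$, and then choose $u_{2j+1}$. As $T$ is tridiagonal, the answer at $x_j$ does not depend on later columns.

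Let $e_i$ be the coordinate vectors and let $v=\sum_{i=0}^k(-1/q)^ie_{2i+1}$. Only the last entry of $Tv$ is nonzero, while the last entry of $U^Tx_j$ vanishes for $j\le k$. Hence $\langle Uv,\nabla f_0(x_j)\rangle=-1$, and

$$\|\nabla f_0(x_j)\|\ge\frac1{\|v\|}\ge q^k\sqrt{1-q^2}\ge\frac2{\sqrt\kappa}\,e^{-8k/\kappa}.$$

Since $\|\nabla f_0(x_0)\|=1$, Lemma 5.1 with $\eta=\mu$ gives the required function. The last claim follows because $\sqrt\kappa\le\epsilon^{-1/2}$. □

## 6 Discussion

We have shown that a bi-Lipschitz gradient system can be solved from any starting point at a linear rate which depends only on its condition number. The rate does not involve the dimension, the index of the solution, or any modulus of continuity of the Hessian. By Theorem 5.2, no deterministic stepsize control for Gauss-Newton directions achieves this.

We have not determined the optimal dependence on $\kappa$. Theorems 3.5 and 5.3 place its exponent between one and two. The exponent two is exact for (1.1). Along an eigenvector of a quadratic with eigenvalue $\mu$, the iteration has multipliers $\frac12\pm(\frac14-\mu^2\delta^2)^{1/2}$, the larger of which is close to $1-\mu^2\delta^2$. Krylov methods attain the exponent one on quadratics, and we do not know whether any method does so on the whole class. We also do not know whether the restriction $\nu>\frac12$ in Section 4.2 is necessary.

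The constants have not been optimized, and we report no numerical experiments. In practice, the paired step may be most useful as a safeguard for Newton or quasi-Newton steps, as described at the end of Section 3.
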